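\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\e}{\bm{e}}
\newcommand{\dif}{\,\mathrm{d}}

\begin{document}
\title{Tight price of anarchy for social information sharing with private content valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users of a mobile platform collect information along their routes and share it, but selfish users all take the cheapest route. For two paths with fixed travel costs, a concave content function and two equally frequent user types, Li, Courcoubetis and Duan showed that side payments combined with content restriction recover at least $0.7$ of the optimal social welfare. We prove that the price of anarchy of their mechanism is exactly $(8-2\sqrt2)/7\approx0.739$. We then attach the restriction to a subscription tier instead of a path. In the same model this raises the price of anarchy to $(2+\sqrt3)/4\approx0.933$, and no incentive compatible, individually rational and budget balanced mechanism does better. More generally, we find the best achievable price of anarchy on $K$ parallel paths for every bounded distribution of valuations. It has closed forms for two types in any proportion, for $m$ types, and for uniform and monotone hazard rate valuations. As in the original model, the planner knows the network and the type distribution, and payments may depend on the observed flow.
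\end{abstract}

\section{Introduction}
Navigation, review and sensing applications rely on what their users observe while travelling. Observations made on the same road largely repeat one another, so the community gains when some users take less convenient routes. A single user pays for such a detour and adds almost nothing to the information that she herself receives. The platform must therefore compensate her at the expense of the other users, without knowing how much each of them cares about the content.

Most work on selfish routing concerns congestion (e.g., \cite{RT}). Li, Courcoubetis and Duan \cite{LCD} introduced the content routing game, in which the externality is positive. They measure a mechanism by its price of anarchy ($PoA$), the worst ratio of equilibrium welfare to optimal welfare. With two paths and two equally frequent types, side payments alone and content restriction alone each give $1/2$. Their strongest guarantee for heterogeneous users is $PoA\ge0.7$, for a combination of the two \cite[Proposition~5]{LCD}. They give no matching example, and they leave heterogeneous users on more than two paths to future work. Later, S.~Li and Duan \cite{LD} obtained guarantees of $1/4$ and $1/2$ on many paths in a different model, where users differ in which paths' content they prefer and travel costs are negligible relative to the content. We know of no earlier improvement of the bound $0.7$.

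The problem is also related to the financing of excludable public goods, where admission fees are known to be nearly optimal for large populations under suitable conditions (e.g., \cite{Schmitz}, \cite{Norman}, \cite{CW}). We borrow two standard facts from mechanism design. A menu offered to users with one private parameter acts as a mixture of posted prices \cite{Myerson}, \cite{RZ}, and under one side constraint two prices suffice (see \cite{MS} for such an argument in a public good setting). We claim no novelty for this form of menu. Our contribution is the exact worst-case efficiency. Liu, Qin and Wang \cite{LQW} recently answered the corresponding question for bilateral trade and matching markets.

The weakness of the combined mechanism is that a user's path determines both what she collects and what she may see. A user who does not value content will never take the costly path, and once the cheap path is restricted, a user who wants full access cannot stay on it. We separate the two decisions: users buy access in tiers, and the fees reimburse travel costs.

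We prove the following results.
\begin{itemize}
\item With two paths and two equally frequent types, the combined mechanism has $PoA$ exactly $(8-2\sqrt2)/7\approx0.739$ (Theorem~\ref{thm:comb}). If the two types may have any proportions, its $PoA$ falls to $1/2$ (Proposition~\ref{prop:unbal}).
\item In these two settings tiered access has $PoA$ exactly $(2+\sqrt3)/4\approx0.933$ and $8/9$, respectively, and no mechanism does better (Theorems~\ref{thm:two} and~\ref{thm:many}). In the setting of \cite{LCD}, the bound on the welfare loss thus drops from $30\%$ to below $6.7\%$.
\item For $K$ parallel paths and any bounded type distribution, the best achievable $PoA$ is given by a one-dimensional formula (Theorem~\ref{thm:general}). The same guarantee holds in any network with concave content, overlapping paths included, in which rerouting multiplies the content by at most $K$. We evaluate the formula for several classes of distributions (Theorems~\ref{thm:two} and~\ref{thm:many}).
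\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:comb} treats the combined mechanism and Section~\ref{sec:tier} treats tiered access. Section~\ref{sec:many} covers richer type distributions, and Section~\ref{sec:concl} concludes.

\section{System Model and Problem Formulation}\label{sec:model}
A unit mass of non-atomic users chooses among paths $P_1,\dots,P_n$, $n\ge2$, with fixed travel costs $c_k\ge0$ and $c_1=0$. A flow is a vector $\x\ge0$ with $\sum_kx_k\le1$, and its total cost is $C(\x)=\sum_kc_kx_k$. Let $X$ be the set of flows with $\sum_kx_k=1$, and let $\e\in X$ put all users on $P_1$. The content $Q(\x)$ collected by a flow is nonnegative, continuous, concave and nondecreasing, with $Q(\e)>0$.

Throughout, $K\ge2$ is an integer. A network is \emph{$K$-diverse} if $Q(\x)\le KQ(\e)$ for all $\x$. The main example is a \emph{$K$-path network}, in which $n=K$ and
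\[
Q(\x)=\sum_{k=1}^KQ_1(x_k),
\]
where $Q_1$ is continuous, concave and nondecreasing, with $Q_1(0)=0<Q_1(1)$. Adding a link shared by all paths, as in \cite[Section~VII]{LCD}, keeps such a network $K$-diverse. In a two-path network we follow \cite{LCD} and call the paths $L$ and $H$, with costs $0$ and $c_H>0$. We write $Q(x,b)=Q_1(x)+Q_1(b-x)$ when a mass $b$ participates and a mass $x$ takes $H$.

Each user has a private valuation $\theta\in[0,\bar\theta]$ per unit of content, where $\bar\theta<\infty$. The distribution $F$ of $\theta$ has mean $\theta_0>0$. When there are two types $\theta_1\le\theta_2$, we denote the fraction of type~1 by $\eta$. As in the $PoA$ analysis of \cite[Section~V]{LCD}, $\theta_1=0$ is allowed. The planner knows $F$ and the network. The benchmark is the optimal social welfare
\[
SW^*=\max_{\x\in X}\{\theta_0Q(\x)-C(\x)\}>0.
\]

\subsection{Mechanisms and Equilibria}
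A mechanism offers finitely many \emph{options}. Option $o$ specifies a path, an access fraction $a_o\in[0,1]$ and a payment $t_o(\y)$ to the planner. The payment may depend on the \emph{profile} $\y$, which lists the mass of users choosing each option. Budget balance (BB) requires $\sum_oy_ot_o(\y)=0$ for every $\y$. The \emph{net cost} $\pi_o$ of an option is its travel cost plus its payment. A user of type $\theta$ who chooses $o$ receives
\[
\theta a_oQ(\x)-\pi_o,
\]
where $\x$ is the flow induced by $\y$. She may also stay out, in which case she collects nothing and receives $0$.

\begin{definition}
An equilibrium is an assignment of users to options, or to staying out, in which almost every user maximizes her payoff given the resulting profile. Its social welfare is the total payoff of the users.
\end{definition}

Incentive compatibility (IC) and individual rationality (IR) are part of this definition. By BB, social welfare equals the total value of the content received minus $C(\x)$. The $PoA$ of a mechanism over a family of instances is the infimum, over those instances, of its lowest equilibrium welfare divided by $SW^*$. Only mechanisms that have an equilibrium are considered.

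It is convenient to design the payments at one profile only. A \emph{balanced outcome} consists of at least two options, fixed net costs $\pi_o$, and an assignment with profile $\hat\y$ and flow $\hat\x$, such that almost every user maximizes her payoff and
\begin{equation}\label{eq:BB}
\sum_o\hat y_o\pi_o=C(\hat\x).
\end{equation}
The next lemma adapts the device of \cite[Section~V]{LCD}, which uses large payments away from the target flow.

\begin{lemma}\label{lem:impl}
The payments of a balanced outcome extend to a BB payment rule under which $\hat\y$ is the only equilibrium profile. All equilibria then have the welfare of the given outcome.
\end{lemma}
\begin{IEEEproof}
Fix $B>\bar\theta\max Q+\max_kc_k$ and let $\y\ne\hat\y$. If $\y$ and $\hat\y$ have the same total mass, pick an option $o$ with $y_o<\hat y_o$. Otherwise pick a least used option $o$. In both cases $y_o<1$, and if $y_o>0$ then some other option has positive mass.

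Give a bonus $B$ to every user of $o$, and split the total $By_o$ equally among the other participants. This satisfies BB. It makes $o$ strictly best for every type, so $\y$ is not an equilibrium profile. At $\hat\y$ each user receives her maximum payoff, so the welfare does not depend on how ties are broken.
\end{IEEEproof}

On two paths this rule also pushes traffic back after a small shift from one path to the other, which is the stability requirement in \cite{LCD}. By Lemma~\ref{lem:impl}, a welfare guarantee needs only one good balanced outcome. Our upper bounds apply to every equilibrium, stable or not.

\section{Combined Side-payment and Content-restriction}\label{sec:comb}
This section concerns two-path networks with two types. We scale so that $\theta_2=1$ and $\theta_1=\alpha\in[0,1]$, and we write $c=c_H$.

\emph{Combined Mechanism \cite{LCD}:} There are two options, the $H$-path with full access and the $L$-path with access fraction $a\in[0,1]$. The planner chooses $a$ and a BB transfer between the two paths.

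Let $SW_{ag}$ be the supremum of the welfare of balanced outcomes of this form, and let $PoA_{ag}$ be the infimum of $SW_{ag}/SW^*$. For $\eta=1/2$ we use the two kinds of outcomes from which the mechanism of \cite{LCD} chooses, called Case.IR21 and Case.IR2 there.

\emph{Analysis of full participation:} Let $x\in[0,1/2]$ and $a\in[0,1]$ satisfy
\begin{equation}\label{eq:IR}
xc\le\big(a\alpha+(1-a)x\big)Q(x,1).
\end{equation}
Set $\pi_L=x\big(c-(1-a)Q(x,1)\big)$ and $\pi_H=\pi_L+(1-a)Q(x,1)$. Then $x\pi_H+(1-x)\pi_L=xc$. Type~2 is indifferent between the paths, type~1 weakly prefers $L$, and \eqref{eq:IR} says that type~1 is willing to participate. Sending a mass $x$ of type-2 users to $H$ and all other users to $L$ is therefore a balanced outcome. Hence
\begin{equation}\label{eq:full}
2SW_{ag}\ge\big(a(1+\alpha)+2(1-a)x\big)Q(x,1)-2xc\ge a(1-\alpha)Q(x,1).
\end{equation}

\emph{Analysis of half participation:} For every $x\in[0,1/2]$,
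\begin{equation}\label{eq:half}
2SW_{ag}\ge Q(x,1/2)-2xc.
\end{equation}
This is trivial if the right side is negative. If $\alpha Q(x,1/2)\le2xc\le Q(x,1/2)$, take $a=1$ and $\pi_L=\pi_H=2xc$, and let only type~2 participate, with a mass $x$ on $H$. If $2xc<\alpha Q(x,1/2)$, then \eqref{eq:IR} holds with $a=1$, and the first inequality of \eqref{eq:full} implies \eqref{eq:half}.

For the upper bounds we need one observation.

\begin{lemma}\label{lem:zero}
If $\theta_1=0$, then for any $\eta$ and in any equilibrium of a combined mechanism, the type-1 users on $H$ have mass zero.
\end{lemma}
\begin{IEEEproof}
Otherwise $x>0$ and $\pi_H\le0$. Since $x\pi_H+(b-x)\pi_L=xc>0$, the $L$-path has positive mass and $\pi_L>0$. But then every user strictly prefers $H$ to $L$, a contradiction.
\end{IEEEproof}

\begin{theorem}\label{thm:comb}
Over two-path networks with two equally frequent types,
\[
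PoA_{ag}=\frac{8-2\sqrt2}{7}\approx0.7388.
\]
\end{theorem}
\begin{IEEEproof}
Let $\kappa=1/(2\sqrt2)$, so that the claimed value is $1/(1+\kappa)$. By symmetry of $Q(\cdot,1)$, some optimal flow puts a mass $\delta\le1/2$ on $H$. Scale $Q_1$ and $c$ together so that $Q_1(1-\delta)=1$, and put
\[
s=Q_1(\delta)\le1,\qquad S=1+s,\qquad u=1-2\delta,
\]
\[
O=2SW^*=(1+\alpha)S-2\delta c,\qquad V=2SW_{ag}.
\]
We first prove $O\le(1+\kappa)V$. Taking $x=0$ and $a=1$ in \eqref{eq:full} gives $V\ge1$.

Let $D=2\delta c-2\alpha S$. If $D\le0$, then $(x,a)=(\delta,1)$ satisfies \eqref{eq:IR} and $V\ge O$. So assume $D>0$. Then $\delta>0$, and $s>0$ by concavity. Also $O=(1-\alpha)S-D>0$, so $\alpha<1$. Define
\[
M=\max\Big\{\frac{D+2\alpha}{s},\ 2\delta-2\alpha\Big\},\qquad z=\frac DM\in(0,s],\qquad w=s-z\in[0,1).
\]
We claim that
\begin{equation}\label{eq:V1}
V\ge(1-\alpha)(1+w).
\end{equation}
\begin{itemize}
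\item If $M=(D+2\alpha)/s$, take $a=1$ and $x=\lambda\delta$, where $\lambda=2\alpha/(D+2\alpha)$. Then $w=\lambda s$ and $2xc=2\alpha(1+w)$. Concavity gives $Q(x,1)\ge\lambda S+(1-\lambda)=1+w$. Thus \eqref{eq:IR} holds, and \eqref{eq:full} gives \eqref{eq:V1}.
\item If $M=2\delta-2\alpha$, take $x=\delta$ and $a=1-z/S=(1+w)/S$. Then $2\delta c=zM+2\alpha S=2S\big(a\alpha+(1-a)\delta\big)$. Again \eqref{eq:IR} holds, and \eqref{eq:full} gives \eqref{eq:V1}.
\end{itemize}

Suppose for a contradiction that $O>(1+\kappa)V$. By \eqref{eq:V1},
\[
\kappa(1-\alpha)(1+w)<O-(1-\alpha)(1+w)=z(1-\alpha-M)\le(1-\alpha)z(1-M).
\]
Hence $z(1-M)>\kappa(1+w)$, and in particular $M<1-\kappa$. Since $Mw=Ms-D\ge2\alpha$, we obtain
\begin{equation}\label{eq:alpha}
\alpha S\le2\alpha\le(1-\kappa)w.
\end{equation}
Moreover $M(1+w)\ge(2\delta-2\alpha)+2\alpha=1-u$. With $v=u+w$, this reads $1-M\le v/(1+w)$. Therefore $v>0$ and $z>\kappa(1+w)^2/v$. As $s=z+w$,
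\begin{equation}\label{eq:key}
1-s<1-w-\frac{\kappa(1+w)^2}{v}.
\end{equation}
We now use half participation to contradict \eqref{eq:key}.

\emph{Case 1: $\delta\le1/4$.} The point $1/2-\delta$ lies in $[\delta,1-\delta]$, so concavity gives $Q_1(1/2-\delta)\ge1-(1-s)/(2u)$. By \eqref{eq:half} with $x=\delta$,
\[
V\ge S-\frac{1-s}{2u}-2\delta c=O-\alpha S-\frac{1-s}{2u}.
\]
Using $O-V>\kappa V\ge\kappa$, then $u\le1$ and \eqref{eq:alpha}, we get
\[
1-s>2u(\kappa-\alpha S)\ge2\kappa u-2(1-\kappa)w=2\kappa v-2w.
\]
Together with \eqref{eq:key}, this gives $2\kappa v+\kappa(1+w)^2/v<1+w$. By the AM--GM inequality the left side is at least $2\sqrt2\,\kappa(1+w)=1+w$, a contradiction.

\emph{Case 2: $\delta>1/4$.} Now $Q_1(1/4)\ge s/(4\delta)$. Multiplying \eqref{eq:half} at $x=1/4$ by $4\delta=2(1-u)$ gives
\[
2(1-u)V\ge2s-2\delta c=O-(1-s)-\alpha S.
\]
Hence $1-s+\alpha S>(2u+\kappa-1)V$. By \eqref{eq:key}, $s\le1$ and $3\kappa>1$,
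\[
v>\frac{\kappa(1+w)^2}{1-w}\ge\kappa(1+3w)\ge\kappa+w.
\]
So $u>\kappa$ and $2u+\kappa-1>0$. We may therefore use $V\ge1$, and with \eqref{eq:alpha} we get
\[
1-s>2u+\kappa-1-(1-\kappa)w=2v-2w-(1-\kappa)(1+w).
\]
Together with \eqref{eq:key}, this gives $2v+\kappa(1+w)^2/v<(2-\kappa)(1+w)$. The left side is at least $\sqrt{8\kappa}\,(1+w)$. This is a contradiction, because $8\kappa>2.8>(2-\kappa)^2$.

It remains to construct an instance attaining the bound. Take $\alpha=0$, $c=1/2$ and $\delta=1/2-\kappa$. Let $Q_1$ be piecewise linear through
\[
(0,0),\qquad(\delta,1/2),\qquad(1-\delta,1),\qquad(1,1).
\]
Its slopes are $1/(2\delta)=2+\sqrt2$, then $1/\sqrt2$, then $0$, so it is concave. The flow $\delta$ gives $SW^*\ge3/4-\delta/2=(1+\kappa)/2$. Consider any equilibrium of any combined mechanism, with a participating mass $b$ and a mass $x$ on $H$. We show that its welfare is at most $1/2$.
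\begin{enumerate}
\item If $x=0$, the welfare is at most $\theta_0Q_1(1)=1/2$.
\item If almost no type-1 user participates, then $b\le1/2$, and twice the welfare is at most $Q(x,1/2)-x$. This concave function has positive slope on $(0,\delta)$ and slope $-1$ on $(\delta,1/2-\delta)$. Its maximum is thus $Q(\delta,1/2)-\delta=\frac12+(1-\kappa)-\delta=1$.
\item Otherwise $x>0$ and, by Lemma~\ref{lem:zero}, a positive mass of type-1 users takes $L$. Type~1 then receives $\ell=-\pi_L\ge0$, and type~2 receives $Q(x,b)-\pi_H$. By \eqref{eq:BB}, $\pi_H=c+(b-x)\ell/x$. If $\ell>0$, almost all type-1 users take $L$, so $b-x\ge1/2\ge x$. Thus $\pi_H\ge c+\ell$ whether or not $\ell=0$. Twice the welfare is at most $Q(x,b)-c\le2Q_1(1/2)-c=1$.
\end{enumerate}
Hence $SW_{ag}/SW^*\le1/(1+\kappa)$ in this instance.
\end{IEEEproof}

The guarantee relies on having enough high-valuation users to cover the $H$-path.

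\begin{proposition}\label{prop:unbal}
Over two-path networks with two types in arbitrary proportions, $PoA_{ag}=1/2$.
\end{proposition}
\begin{IEEEproof}
Leaving all users on $L$ with $a=1$ gives $\theta_0Q_1(1)\ge SW^*/2$. Conversely, let $\alpha=0$, $\eta=1-\epsilon$, $c=\epsilon^2$ and $Q_1(x)=\min\{2x,1\}$. By Lemma~\ref{lem:zero}, every equilibrium has $x\le\epsilon$, and hence welfare at most $\epsilon(1+2\epsilon)$. The flow $1/2$ gives $SW^*\ge2\epsilon-\epsilon^2/2$. Let $\epsilon\to0$.
\end{IEEEproof}

\section{Tiered Access as Incentive}\label{sec:tier}
We return to the general model. If content is sold at a price $p\ge0$ per unit, the value delivered and the revenue per unit of content are
\[
W(p)=\E\big[\theta\,\mathbf 1\{\theta\ge p\}\big],\qquad R(p)=p\Pr(\theta\ge p).
\]
They satisfy $0\le R(p)\le W(p)\le\theta_0$.

\emph{Tiered Mechanism:} The planner chooses a flow $\x\in X$, prices $p_1\le p_2$ and a fraction $a\in[0,1]$ such that the surplus
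\[
\sigma=\big(aR(p_1)+(1-a)R(p_2)\big)Q(\x)-C(\x)
\]
is nonnegative. On every path it offers three tiers, with access fractions $0$, $a$ and $1$, and fees
\[
0,\qquad ap_1Q(\x),\qquad\big(ap_1+(1-a)p_2\big)Q(\x).
\]
Every participant is refunded her travel cost and receives a rebate $\sigma$. Payments away from the target profile are given by Lemma~\ref{lem:impl}.

On any path, the three tiers give a user of type $\theta$ the payoffs
\[
\sigma,\qquad\sigma+a(\theta-p_1)Q(\x),\qquad\sigma+\big(a(\theta-p_1)+(1-a)(\theta-p_2)\big)Q(\x).
\]
It is optimal for her to participate, choosing the first tier if $\theta<p_1$, the second if $p_1\le\theta<p_2$, and the third otherwise. Users are indifferent among paths, so we can split each tier according to $\x$. The net costs then add up to $C(\x)$. This is a balanced outcome, and its welfare is
\begin{equation}\label{eq:tierSW}
\big(aW(p_1)+(1-a)W(p_2)\big)Q(\x)-C(\x).
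\end{equation}

To choose the parameters, let
\[
G=\big\{(w,r):\ 0\le w\le W(p),\ 0\le r\le R(p)\text{ for some }p\in[0,\bar\theta]\big\}.
\]
The functions $W$ and $R$ are bounded and upper semicontinuous. Thus $G$ and its convex hull $Z$ are compact, and both contain the origin. Define
\begin{equation}\label{eq:program}
SW_t=\max\big\{wQ(\x)-C(\x):\ \x\in X,\ (w,r)\in Z,\ rQ(\x)\ge C(\x)\big\}.
\end{equation}
The following proposition is the posted-price argument of \cite{Myerson}, \cite{RZ} adapted to our game.

\begin{proposition}\label{prop:opt}
In every instance, some tiered mechanism has welfare $SW_t$ in all its equilibria, and no equilibrium of any BB mechanism has larger welfare.
\end{proposition}
\begin{IEEEproof}
Take a maximizer of \eqref{eq:program} and increase $r$ until $(w,r)$ is on the boundary of $Z$. This point lies on a supporting line of $Z$, and it is a convex combination of points of $G$ on that line. Two such points suffice. Hence, coordinatewise,
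\[
(w,r)\le a\big(W(p_1),R(p_1)\big)+(1-a)\big(W(p_2),R(p_2)\big)
\]
for some $p_1\le p_2$ and $a\in[0,1]$. These parameters give $\sigma\ge0$. By \eqref{eq:tierSW} and Lemma~\ref{lem:impl}, they give welfare at least $SW_t$ in every equilibrium.

Conversely, fix an equilibrium of any BB mechanism, with flow $\x$. Treat staying out as an option with zero access and zero net cost. The best payoff available to type $\theta\ge0$ is
\[
U(\theta)=\max_o\{\theta a_oQ(\x)-\pi_o\}.
\]
This function is nonnegative, convex and piecewise linear, with slopes in $[0,Q(\x)]$. So
\[
U(\theta)=U(0)+\int(\theta-p)^+\dif\nu(p)
\]
for a finitely supported measure $\nu$ on $[0,\infty)$ of total mass at most $Q(\x)$. If type $\theta$ chooses $o$, then $a_oQ(\x)$ is at most the right derivative $\nu([0,\theta])$ of $U$. Therefore
\[
\pi_o=\theta a_oQ(\x)-U(\theta)\le\int p\,\mathbf 1\{\theta\ge p\}\dif\nu(p)-U(0).
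\]
Averaging over users and using BB gives $C(\x)+U(0)\le\int R\dif\nu$. In particular $\int R\dif\nu\ge C(\x)$, and the welfare satisfies
\[
\E\,U(\theta)=U(0)+\int(W-R)\dif\nu\le\int W\dif\nu-C(\x).
\]
If $\nu=0$, this is at most $0$ and we are done. Otherwise, add the absent users to $P_1$. This gives $\x'\in X$ with $C(\x')=C(\x)$ and $Q(\x')\ge Q(\x)>0$. The point $Q(\x')^{-1}\int(W,R)\dif\nu$ belongs to $Z$, and together with $\x'$ it is feasible for \eqref{eq:program}. So the welfare is at most $SW_t$.
\end{IEEEproof}

The converse uses only the options in force at the equilibrium. It therefore also covers access fractions that depend on the flow, such as those in \cite{LD}. From now on ``the tiered mechanism'' means the one in Proposition~\ref{prop:opt}. Its price of anarchy, denoted by $PoA_t$, is the best achievable over any family of instances.

\subsection{Tiered Access for General Networks}
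For $\gamma\ge0$ define
\begin{equation}\label{eq:Gamma}
\varphi(\gamma)=\max_{p\ge0}\{W(p)+\gamma R(p)\},\qquad
\Gamma_K(F)=\sup_{\gamma\ge0}\Big\{\frac{K\theta_0}{\varphi(\gamma)}-\frac{K-1}{1+\gamma}\Big\}.
\end{equation}
The number $\varphi(\gamma)$ is also the maximum of $w+\gamma r$ over $Z$. We have $\theta_0\le\varphi(\gamma)\le(1+\gamma)\theta_0$, and so $1\le\Gamma_K(F)\le K$.

\begin{theorem}\label{thm:general}
Let $F$ be any bounded distribution of nonnegative valuations with positive mean. Over $K$-diverse networks, and also over $K$-path networks,
\[
PoA_t=\frac1{\Gamma_K(F)}.
\]
No IC, IR and BB mechanism has a larger $PoA$ over either family.
\end{theorem}
\begin{IEEEproof}
Consider a $K$-diverse network with optimal flow $\x^*$. Write $Q^0=Q(\e)$, $Q^*=Q(\x^*)\ge Q^0$ and $C^*=C(\x^*)$. Let $\mathcal A\subset\mathbb R^2$ be the convex hull of the two sets
\[
Q^0Z\qquad\text{and}\qquad Q^*Z-(C^*,C^*).
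\]
Since $Z$ is convex, each point of $\mathcal A$ has the form $Q_\lambda(w,r)-\lambda(C^*,C^*)$, where $\lambda\in[0,1]$, $(w,r)\in Z$ and $Q_\lambda=(1-\lambda)Q^0+\lambda Q^*$. The flow $\x=(1-\lambda)\e+\lambda\x^*$ has cost $\lambda C^*$ and content at least $Q_\lambda$. Scaling $(w,r)$ by $Q_\lambda/Q(\x)\le1$ keeps it in $Z$. So each point of $\mathcal A$ equals
\[
\big(w'Q(\x)-C(\x),\ r'Q(\x)-C(\x)\big)
\]
for some $\x\in X$ and $(w',r')\in Z$. By \eqref{eq:program}, $\mathcal A$ is disjoint from the open quadrant $(SW_t,\infty)\times(0,\infty)$.

Separating these two convex sets gives $\mu_1,\mu_2\ge0$, not both zero, such that $\mu_1\xi_1+\mu_2\xi_2\le\mu_1SW_t$ for all $(\xi_1,\xi_2)\in\mathcal A$. Because $\theta_0>0$, some price has $R(p)>0$, so $\mathcal A$ contains a point with $\xi_2>0$. Hence $\mu_1>0$. Put $\gamma=\mu_2/\mu_1$ and $\varphi=\varphi(\gamma)$. Maximizing over each of the two sets that generate $\mathcal A$ yields
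\begin{equation}\label{eq:dual}
Q^0\varphi\le SW_t,\qquad Q^*\varphi-(1+\gamma)C^*\le SW_t.
\end{equation}
The second inequality gives
\[
SW^*=\theta_0Q^*-C^*\le\Big(\theta_0-\frac{\varphi}{1+\gamma}\Big)Q^*+\frac{SW_t}{1+\gamma}.
\]
The coefficient of $Q^*$ is nonnegative, and the first inequality in \eqref{eq:dual} gives $Q^*\le KQ^0\le K\,SW_t/\varphi$. Thus
\[
SW^*\le\Big(\frac{K\theta_0}{\varphi}-\frac{K-1}{1+\gamma}\Big)SW_t\le\Gamma_K(F)\,SW_t.
\]

For tightness, fix any $\gamma\ge0$ and consider the $K$-path network with
\[
Q_1(x)=\min\{Kx,1\},\qquad c_2=\dots=c_K=\frac{K\varphi(\gamma)}{1+\gamma}.
\]
The uniform flow gives $SW^*\ge K\theta_0-(K-1)\varphi(\gamma)/(1+\gamma)$. Every $\x\in X$ satisfies $Q(\x)\le1+K(1-x_1)$ and $(1+\gamma)C(\x)=K\varphi(\gamma)(1-x_1)$. Hence every feasible point of \eqref{eq:program} satisfies
\[
wQ(\x)-C(\x)\le(w+\gamma r)Q(\x)-(1+\gamma)C(\x)\le\varphi(\gamma).
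\]
So $SW^*/SW_t\ge K\theta_0/\varphi(\gamma)-(K-1)/(1+\gamma)$, and we take the supremum over $\gamma$. The last sentence of the theorem follows from Proposition~\ref{prop:opt}.
\end{IEEEproof}

The multiplier $\gamma$ is the welfare lost in raising one more unit of revenue. In the worst network, this loss cancels the gain from sending more users to the costly paths. That network has $K-1$ equal positive costs. For the evenly spaced costs of \cite[Section~VII]{LCD} with $K\ge3$, the guarantee holds, but we do not claim that it is tight.

\subsection{Tiered Access for Two User Types}
With two types, a price $p\le\theta_1$ is dominated in both $W$ and $R$ by $\theta_1$, and a price $p>\theta_1$ is dominated by $\theta_2$. We may then take $p_1=\theta_1$ and $p_2=\theta_2$, so only the tiers with access $a$ and $1$ are needed.

To evaluate \eqref{eq:Gamma}, we find the worst valuations for given proportions. We do this for any number of types. Let types $\theta_1\le\dots\le\theta_m$ have positive fractions $\eta_1,\dots,\eta_m$, and put
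\[
q_j=\eta_j+\dots+\eta_m,\qquad h_j=\eta_j/q_j\in(0,1].
\]

\begin{lemma}\label{lem:product}
For fixed fractions and $\gamma\ge0$, the largest value of $\theta_0/\varphi(\gamma)$ over all valuations is
\[
1-\prod_{j=1}^m\frac{\gamma}{\gamma+h_j}.
\]
\end{lemma}
\begin{IEEEproof}
For $\gamma=0$ both quantities equal $1$, so let $\gamma>0$. Put $d_j=\varphi(\gamma)-\sum_{i\ge j}\eta_i\theta_i$. Then $d_{m+1}=\varphi(\gamma)$ and $d_1=\varphi(\gamma)-\theta_0$. The price $\theta_j$ shows that
\[
d_j\ge\gamma q_j\theta_j=\frac{\gamma}{h_j}(d_{j+1}-d_j),\qquad\text{that is,}\qquad d_j\ge\frac{\gamma}{\gamma+h_j}\,d_{j+1}.
\]
Applying this for $j=1,\dots,m$ proves the upper bound.

For equality, define instead $d_{m+1}=1$, $d_j=\prod_{i\ge j}\gamma/(\gamma+h_i)$ and $\theta_j=d_j/(\gamma q_j)$. These valuations increase with $j$, and $\eta_j\theta_j=d_{j+1}-d_j$. Hence $W(\theta_j)=1-d_j$ and $\gamma R(\theta_j)=d_j$. Every other price is dominated by some $\theta_j$. So $\varphi(\gamma)=1$ and $\theta_0=1-d_1$.
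\end{IEEEproof}

\begin{theorem}\label{thm:two}
Fix $\eta\in(0,1)$. Over $K$-path networks, or $K$-diverse networks, and over all two-type populations with a fraction $\eta$ of the low type,
\[
PoA_t=\left(\frac{\eta\sqrt K+\sqrt{1+\eta(K-1)}}{1+\eta K}\right)^{2}.
\]
In particular, for two paths and two equally frequent types,
\[
PoA_t=\frac{2+\sqrt3}{4}\approx0.9330.
\]
No IC, IR and BB mechanism has a larger $PoA$.
\end{theorem}
\begin{IEEEproof}
Here $h_1=\eta$ and $h_2=1$. Let $A=1+\eta K$. By Theorem~\ref{thm:general} and Lemma~\ref{lem:product}, exchanging the suprema over valuations and over $\gamma$,
\[
\frac1{PoA_t}=\sup_{\gamma\ge0}\Big\{K-\frac{K\gamma^2}{(\gamma+\eta)(\gamma+1)}-\frac{K-1}{\gamma+1}\Big\}
=\sup_{\gamma\ge0}\frac{\eta+A\gamma}{(\gamma+\eta)(\gamma+1)}.
\]
Substitute $v=\eta+A\gamma$, and let $\beta_1=\eta^2K$ and $\beta_2=1+\eta(K-1)$. Then
\[
PoA_t=\inf_{v\ge\eta}\frac{(v+\beta_1)(v+\beta_2)}{A^2v}=\frac{(\sqrt{\beta_1}+\sqrt{\beta_2})^2}{A^2},
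\]
where the infimum is attained at $v=\sqrt{\beta_1\beta_2}\ge\eta$. Optimality follows from Proposition~\ref{prop:opt}.
\end{IEEEproof}

For $K=2$ and $\eta=1/2$, the proofs give the following worst instance after rescaling:
\[
\theta_1=1-\frac{\sqrt3}{2},\qquad\theta_2=1,\qquad c_H=1,\qquad Q_1(x)=\min\{2x,1\}.
\]
It has $SW^*=(3-\sqrt3)/2$ and $SW_t=(3+\sqrt3)/8$.

\section{Extensions to Multiple and Continuous User Types}\label{sec:many}
Uniformly distributed valuations are considered in \cite[Section~VIII]{LCD}, without a $PoA$ bound. Theorem~\ref{thm:general} handles them and several wider classes.

A distribution has a \emph{monotone hazard rate} (MHR) if $-\ln\Pr(\theta\ge p)$ is convex in $p$. Equivalently, $\theta$ is distributed as $g(T)$, where $T$ is exponential with mean $1$ and $g:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing. Our proof for this class reduces it to capped exponential distributions. A related reduction is used for bilateral trade in \cite{LQW}.

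\begin{theorem}\label{thm:many}
Over $K$-path networks, or $K$-diverse networks, the tiered mechanism has the following $PoA$. No IC, IR and BB mechanism does better in any of these cases.
\begin{enumerate}
\item Over all distributions with at most $m\ge2$ types,
\[
\frac1{PoA_t}=1+(K-1)\Big(1-\frac1m\Big)\Big(\frac{K-1}{Km}\Big)^{1/(m-1)}.
\]
For $m=2$ this gives $PoA_t=4K/(K+1)^2$.
\item For the uniform distribution on $[0,1]$, $PoA_t=4K/(K+1)^2$.
\item Over all bounded MHR distributions,
\[
PoA_t=\frac{\zeta}{(K-1)(1-\zeta)^2},\qquad\text{where }\zeta\in(0,1)\text{ solves }\zeta e^{\zeta}=\frac{K-1}{K}.
\]
\item Over all bounded distributions, $PoA_t=1/K$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $z=\gamma/(1+\gamma)\in[0,1)$, and let $\psi(z)$ be the supremum of $\theta_0/\varphi(\gamma)$ over the class in question. By Theorem~\ref{thm:general},
\begin{equation}\label{eq:psi}
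\frac1{PoA_t}=\sup_{0\le z<1}\{K\psi(z)-(K-1)(1-z)\}.
\end{equation}

\emph{Analysis of 1):} Since $h_j\le1$, Lemma~\ref{lem:product} gives $\psi(z)\le1-z^m$. Taking $\eta_j$ proportional to $\epsilon^j$ and letting $\epsilon\to0$ sends every $h_j$ to $1$, so equality holds. The expression in \eqref{eq:psi} becomes $1+(K-1)z-Kz^m$. It is largest when $z^{m-1}=(K-1)/(Km)$, which gives the formula.

\emph{Analysis of 2):} Here $W(p)+\gamma R(p)=(1-p^2)/2+\gamma p(1-p)$ on $[0,1]$. The maximum is at $p=\gamma/(1+2\gamma)$ and equals $(1+\gamma)^2/(2+4\gamma)$. Thus $\psi(z)=1-z^2$, as in part 1) with $m=2$.

\emph{Analysis of 3):} Let $\beta=(1+\gamma)e^{-z}=e^{-z}/(1-z)\ge1$. If $\theta=g(T)$, the price $g(z)$ gives
\[
\varphi(\gamma)\ge\Lambda(g):=\int_z^\infty g(t)e^{-t}\dif t+\gamma g(z)e^{-z}.
\]
We claim that $\Lambda(g)\ge\beta\,\E\,g(T)$. Both sides are linear in $g$. As $g$ is bounded, concave and nondecreasing, we can write $g(t)=g(0)+\int\min\{t,\tau\}\dif\rho(\tau)$, where $\rho=-g''$ is a nonnegative measure on $(0,\infty)$. It therefore suffices to check constants and the functions $g_\tau(t)=\min\{t,\tau\}$.

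Constants give equality. For $g_\tau$ we have $\E\,g_\tau(T)=1-e^{-\tau}$ and
\[
\Lambda(g_\tau)=\begin{cases}\beta\tau,&\tau\le z,\\ \beta-e^{-\tau},&\tau>z.\end{cases}
\]
Both values are at least $\beta(1-e^{-\tau})$. This proves the claim, so $\psi(z)\le1/\beta$.

Conversely, if $\theta=g_\tau(T)$, then $W(p)+\gamma R(p)\le\big(1+(1+\gamma)p\big)e^{-p}\le\beta$ for every $p$, while $\theta_0\to1$ as $\tau\to\infty$. Hence $\psi(z)=1/\beta=(1-z)e^z$. The expression in \eqref{eq:psi} is then $(1-z)(Ke^z-K+1)$, with derivative $K-1-Kze^z$. Its maximum is at $z=\zeta$ and equals $(K-1)(1-\zeta)^2/\zeta$.

\emph{Analysis of 4):} We always have $\Gamma_K(F)\le K$, and the value in part 1) tends to $K$ as $m\to\infty$.

In every case, optimality follows from Proposition~\ref{prop:opt}.
\end{IEEEproof}

Table~\ref{tab:values} evaluates Theorems~\ref{thm:two} and~\ref{thm:many}. Its last row equals the guarantee obtained by leaving every user on the free path. Some assumption on the valuations is therefore necessary for incentives to help in the worst case.

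\begin{table}[!ht]
\centering
\caption{Best achievable price of anarchy on $K$-path networks (rounded)}
\label{tab:values}
\begin{tabular}{|l|c|c|c|}\hline
User types & $K=2$ & $K=3$ & $K=4$\\\hline
Two equally frequent types & 0.933 & 0.832 & 0.740\\\hline
Any two types, or uniform on $[0,1]$ & 0.889 & 0.750 & 0.640\\\hline
Any bounded MHR distribution & 0.837 & 0.672 & 0.555\\\hline
Any three types & 0.786 & 0.614 & 0.500\\\hline
Any four types & 0.727 & 0.548 & 0.437\\\hline
Any bounded distribution & 0.500 & 0.333 & 0.250\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
For the content routing game with two paths and two equally frequent types, we replaced the guarantee $0.7$ by two exact values. The combined mechanism achieves $(8-2\sqrt2)/7$. The best mechanism achieves $(2+\sqrt3)/4$, and it needs only two access tiers that users choose independently of their paths. The same approach gives the best achievable $PoA$ on $K$ paths for every bounded type distribution.

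Several questions remain. Like the combined mechanism of \cite{LCD}, ours uses the type distribution and a payment rule that is discontinuous at the target, and we have not determined what is lost without these features. We also do not know the exact $PoA$ of the combined mechanism for a fixed $\eta\ne1/2$, or the best $PoA$ when $K\ge3$ and the path costs are evenly spaced.

\end{document}
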